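# Lipschitz or Square Root: Sharp Stability of Optimal Solutions in Distributionally Robust Optimization With Mean and Covariance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the optimal solution of a distributionally robust optimization (DRO) problem can move when its mean and covariance bound are perturbed. The support set $\Xi$ is closed and convex with nonempty interior, and the moments lie in the interior of the attainable set. The loss is strongly convex in the decision and jointly weakly convex, with a Lipschitz modulus of at most linear growth. For decision-independent moments, the best Hölder exponent valid for all such losses takes only two values. It is $1$ if $\Xi$ is defined by a single convex quadratic inequality. It is exactly $1/2$ for every other $\Xi$, including all boxes, simplices and orthants of dimension at least two, and this remains true for $C^\infty$ losses. On a compact $\Xi$ other than an ellipsoid, no exponent above $1/2$ holds even at a fixed nominal parameter. Thus, for such moments, the first order growth condition in the Lipschitz estimate of Zhang, Xu and Zhang can be replaced by strong convexity on ellipsoids and on no other convex body.

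**Key words.** Distributionally robust optimization, moment constraints, second order growth condition, sharp Hölder exponent, John ellipsoid

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in X}\ v(x,u(x)),\qquad v(x,m):=\sup_{P\in\mathcal P(m)}\mathbb E_P[f(x,\xi)]. \tag{1.1}$$

Here $X\subset\mathbb R^n$ is compact and convex, and $\xi$ takes values in a closed convex set $\Xi\subset\mathbb R^k$ with nonempty interior. For a pair $m=(\mu,M)$ of a vector and a symmetric matrix, the ambiguity set is

$$\mathcal P(m):=\{P\in\mathscr P:\ \mathbb E_P[\xi]=\mu,\ \ \mathbb E_P[\xi\xi^T]\preceq M\}, \tag{1.2}$$

where $\mathscr P$ consists of the distributions on $\Xi$ with finite second moments. The last constraint bounds the covariance by $\Sigma=M-\mu\mu^T$. Using $\Sigma$ in place of $M$ would change no local exponent. The parameter $u$ is a map $x\mapsto m$, so the moments may depend on the decision. Constant maps $u\equiv m$ give a standard model; see [6, 9].

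Zhang, Xu and Zhang [18, Theorem 5.2] show that the solution set moves by $O(\|u-u_0\|)$. They assume that $\Xi$ is bounded, that the data are Lipschitz, that a Slater type condition holds, and that the dual reformulation has *first order growth*. The last hypothesis forces a sharp minimum in (1.1). It therefore fails whenever the objective is differentiable at a unique interior minimizer. We ask whether second order growth, or even strong convexity, can take its place.

Quantitative studies such as [10, 11, 16] estimate distances between ambiguity sets. These estimates control the objective in the uniform norm, which under second order growth gives the exponent $1/2$ for the solutions. That exponent is familiar from projections onto moving convex sets [5], from stochastic programming [13], and from nonlinear programs under the Mangasarian–Fromovitz condition [7], where Robinson [12] showed that Lipschitz continuity can fail. In (1.1), however, only the right-hand side of the adversary's linear constraints is perturbed, and the constraints are fixed once $\Xi$ is given. The general results do not say on which supports the loss in the exponent occurs.

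We answer this question for every closed convex $\Xi$ with nonempty interior. Call $\Xi$ a *quadric region* if $\Xi=\{\rho\ge0\}$ for a concave polynomial $\rho$ of degree at most two. The quadric regions are $\mathbb R^k$, half-spaces, slabs, solid ellipsoids, solid paraboloids, and cylinders over these. For losses satisfying Assumption 2.1 and moments in the interior of the attainable set, we prove the following.

- On a quadric region, the solution of every strongly convex problem is locally Lipschitz in $m$. For smooth decision-dependent nominal moments, second order growth gives a linear bound in the Lipschitz norm of $u-u_0$ (Theorem 3.1).
- On every other support, some strongly convex problem has exponent exactly $1/2$. The loss can be $\frac12\|x\|^2$ plus a maximum of at most $k+1$ bi-affine functions, or it can be $C^\infty$ (Theorem 4.1).
- On every compact support other than an ellipsoid, the general bound $o(\|m-m_0\|^{1/2})$ at a fixed $m_0$ is optimal, even for a scalar decision and a jointly convex loss (Theorem 4.2).

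In particular, a smooth and positively curved boundary does not help. Every convex deformation of a ball into a non-ellipsoid, however small, halves the exponent. To our knowledge this classification is new.

Section 2 proves the general upper bound, Section 3 treats quadric regions, and Section 4 constructs the examples. Section 5 applies the results to estimating the robust decision from samples.

We use Euclidean and Frobenius norms. We write $d(x,S)$ for the distance to a set and $\mathbb D(S,S'):=\sup_{x\in S}d(x,S')$. The letters $c,C$ denote positive constants that may change from line to line. A *quadratic* is a polynomial of degree at most two. For $q(\xi)=a+b^T\xi+\xi^TA\xi$ with $A$ symmetric, put

$$q[m]:=a+b^T\mu+\operatorname{tr}(AM),\qquad \Gamma_q(\xi,y):=q(\xi)+\tfrac12\nabla q(\xi)^T(y-\xi).$$

The function $\Gamma_q$ is symmetric and affine in each argument.

## 2 Stability on a general support set

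### 2.1 The moment set and the loss

Let $m(P):=(\mathbb E_P[\xi],\mathbb E_P[\xi\xi^T])$. The convex set $\{m(P):P\in\mathscr P\}$ lies in no hyperplane. We denote its interior by $\mathcal M$. By the supporting hyperplane theorem,

$$m(P)\notin\mathcal M\iff \mathbb E_P[q]=0\ \text{ for some nonzero quadratic } q \text{ with } q\ge0\text{ on }\Xi. \tag{2.1}$$

Hence $m(P)\in\mathcal M$ whenever $P$ has a nonzero absolutely continuous part. Every $m\in\mathcal M$ arises in this way: fix $Q\in\mathscr P$ with a density and write $m=(1-\epsilon)m'+\epsilon\, m(Q)$ with $m'\in\mathcal M$.

All parameters below lie in $\mathcal M$. This holds for the true moments of any distribution in $\mathscr P$ with a density. It implies the Slater type condition of [18], although it is stronger than that condition.

**Assumption 2.1** *There is $L>0$ such that, on $X\times\Xi$,*

*(a) $f(x,\xi)+\frac L2(\|x\|^2+\|\xi\|^2)$ is convex;*

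*(b) $|f(x,\xi)-f(x',\xi')|\le L(1+\|\xi\|+\|\xi'\|)(\|x-x'\|+\|\xi-\xi'\|)$.*

This covers finite maxima of quadratics in $(x,\xi)$ and smooth losses with bounded Hessian. We call the problem *strongly convex* if Assumption 2.1 holds and there is $\gamma>0$ such that $f(\cdot,\xi)-\frac\gamma2\|\cdot\|^2$ is convex on $X$ for every $\xi\in\Xi$. In that case $v(\cdot,m)$ has a unique minimizer $x(m)$ over $X$. We denote the minimum by $\vartheta(m)$.

Mixing distributions shows that $v(x,\cdot)$ is concave. By (b), $v$ is bounded and Lipschitz in $x$ when $m$ stays bounded. A bounded concave function on an open set is locally Lipschitz. Therefore $v$ is Lipschitz on $X\times\mathcal N$ for every compact $\mathcal N\subset\mathcal M$.

### 2.2 The square root bound

The following bound is of a standard kind; compare [4, Chapter 4].

**Proposition 2.1** *For a strongly convex problem, $x(\cdot)$ is locally Hölder continuous on $\mathcal M$ with exponent $1/2$. For each fixed $m_0\in\mathcal M$,*

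$$\|x(m)-x(m_0)\|=o(\|m-m_0\|^{1/2}). \tag{2.2}$$

**Proof.** Let $\bar m=(m+m')/2$ and $\bar x=x(\bar m)$. Concavity in $m$ and strong convexity in $x$ give

$$\vartheta(\bar m)\ge\frac{v(\bar x,m)+v(\bar x,m')}2\ge\frac{\vartheta(m)+\vartheta(m')}2+\frac\gamma8\|x(m)-x(m')\|^2 .$$

The first claim follows because $\vartheta$ is locally Lipschitz. Since $\vartheta$ is also concave, $\vartheta(m_0+h)=\vartheta(m_0)+\vartheta'(m_0;h)+o(\|h\|)$, where $\vartheta'(m_0;\cdot)$ is positively homogeneous. Taking $m'=m_0$ gives (2.2). ■

## 3 Stability analysis on quadric regions

An invertible affine change of $\xi$ induces an invertible affine change of $m$ and preserves our assumptions. For a quadric region we may therefore suppose that

$$\rho(\xi)=1-\|\zeta\|^2\quad\text{or}\quad\rho(\xi)=\xi_{r+1}-\|\zeta\|^2,\qquad \zeta:=(\xi_1,\dots,\xi_r),\quad r\ge0 .$$

A subscript $\zeta$ denotes the first $r$ components of a vector.

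### 3.1 A two-sided Hoffman lemma

The Hoffman lemma of [18] repairs a distribution after a change $h$ of the moments. We need repairs for $h$ and $-h$ that are opposite up to second order. Obtaining second order regularity from opposite deformations is an idea used by Bedford and Taylor [3]. The exchange with interior mass in Step 3 is an infinitesimal relative of the matrix decomposition of Sturm and Zhang [15].

**Lemma 3.1 (Two-sided repair)** *Let $\Xi$ be a quadric region and $\mathcal N\subset\mathcal M$ be compact. There are $C,h_0>0$ with the following property. For $m\in\mathcal N$, $P\in\mathcal P(m)$ and $\|h\|\le h_0$, there are measurable maps $\eta:\Xi\to[-1,1]$ and $T_\pm:\Xi\to\Xi$ such that $\mathbb E_P[\eta]=0$, $|\eta|\le C\|h\|$ and*

$$\|T_\pm(\xi)-\xi\|\le C\|h\|(1+\|\xi\|),\qquad \|T_+(\xi)+T_-(\xi)-2\xi\|\le C\|h\|^2(1+\|\xi\|).$$

*Moreover, the image $P_\pm$ of $(1\pm\eta)P$ under $T_\pm$ lies in $\mathcal P(m_\pm)$ for some $m_\pm$ with $\|m_\pm-(m\pm h)\|\le C\|h\|^2$.*

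**Proof.** Unmarked expectations are under $P$. All constants depend only on $\Xi$ and $\mathcal N$.

*Step 1: interior mass.* The function $\rho[\cdot]$ is positive on $\mathcal M$, and $\rho$ is concave. Hence $\mathbb E[\rho]\ge\rho[m]\ge3\delta$ for a constant $\delta>0$. Since $0\le\rho\le1+\|\xi\|$ on $\Xi$ and second moments are bounded, there is $R$ with $\mathbb E[\rho\,1_{\{\|\xi\|>R\}}]\le\delta$. The convex set $G:=\{\rho\ge\delta,\ \|\xi\|\le R\}$ thus satisfies $P(G)\ge\delta/(1+R)$.

Put $\psi:=1_G/P(G)$ and $\bar\xi:=\mathbb E[\psi\xi]\in G$. On $\Xi$ we have

$$D(\xi):=2\Gamma_\rho(\xi,\bar\xi)=\rho(\xi)+\rho(\bar\xi)+\|\zeta-\bar\xi_\zeta\|^2\ge c\,(1+\rho(\xi)+\|\zeta\|^2).$$

*Step 2: an affine motion.* Write $h=(a,H)$. Choose a lower triangular matrix $A$ with

$$A\Sigma+\Sigma A^T=H-a\mu^T-\mu a^T .$$

This is possible with $\|A\|\le C\|h\|$. Indeed, $\Sigma\succ0$ has a Cholesky factorization $UU^T$, and the substitution $A=UBU^{-1}$ turns the left side into $U(B+B^T)U^T$.

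Let $W(\xi):=a+A(\xi-\mu)$. By triangularity, $W_\zeta$ depends only on $\zeta$. In the second normal form, $W_{r+1}$ depends only on $\zeta$ and $\xi_{r+1}=\rho+\|\zeta\|^2$. Consequently

$$\theta(\xi):=-\nabla\rho(\xi)^TW(\xi)/D(\xi)\quad\text{satisfies}\quad|\theta|\le C\|h\|\ \text{ on }\Xi.$$

*Step 3: a correction that preserves the moments to first order.* Define

$$V(\xi):=W(\xi)+\theta(\xi)(\bar\xi-\xi)-\psi(\xi)\!\int\!\theta(y)(y-\xi)P(dy),\qquad \eta:=2\theta-2\psi\,\mathbb E[\theta].$$

Then $\mathbb E[\eta]=0$ and $|\eta|\le C\|h\|$. Also $\|V\|\le C\|h\|(1+\|\xi\|)$ and $\|V_\zeta\|\le C\|h\|(1+\|\zeta\|)$. For any quadratic $q$,

$$\eta q+\nabla q^TV=\nabla q^TW+2\theta(\xi)\Gamma_q(\xi,\bar\xi)-2\psi(\xi)\!\int\!\theta(y)\Gamma_q(\xi,y)P(dy).$$

The last two terms cancel in expectation because $\Gamma_q$ is symmetric and bi-affine. Thus

$$\mathbb E[\eta q+\nabla q^TV]=\mathbb E[\nabla q^TW]. \tag{3.1}$$

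*Step 4: the support.* On $G$ we have $\rho(\xi\pm V)\ge0$ for small $h$. Off $G$ we have $\nabla\rho^TV=\nabla\rho^TW+\theta(D-2\rho)=-2\theta\rho$, so

$$\rho(\xi\pm V)=(1\mp2\theta)\rho(\xi)-\|V_\zeta\|^2\ge-C\|h\|^2(1+\|\zeta\|^2).$$

Set $T_\pm:=(1-t)(\xi\pm V)+t\bar\xi$ with $t=C_1\|h\|^2$. Then

$$\rho(T_\pm)=(1-t)\rho(\xi\pm V)+t\rho(\bar\xi)+t(1-t)\|\zeta\pm V_\zeta-\bar\xi_\zeta\|^2 .$$

For small $h$ and $t\le1/2$, the last two terms sum to at least $ct(1+\|\zeta\|^2)$. Choosing first $C_1$ large and then $h_0$ small gives $T_\pm(\Xi)\subset\Xi$. The stated bounds on $T_\pm$ follow from the definition.

*Step 5: the moments.* By (3.1), $\mathbb E_{P_\pm}[q]=\mathbb E[q]\pm\mathbb E[\nabla q^TW]+O(\|h\|^2)$ for each monomial $q$ of degree at most two. With $Z:=M-\mathbb E[\xi\xi^T]\succeq0$, this reads

$$\mathbb E_{P_\pm}[\xi]=\mu\pm a+O(\|h\|^2),\qquad \mathbb E_{P_\pm}[\xi\xi^T]=M\pm H-(I\pm A)Z(I\pm A)^T+O(\|h\|^2).$$

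Take $m_\pm:=m(P_\pm)+(0,(I\pm A)Z(I\pm A)^T)$. ■

**Proposition 3.1** *Let $\Xi$ be a quadric region, let Assumption 2.1 hold, and let $\mathcal N\subset\mathcal M$ be compact. There are $C,h_0>0$ such that, for $x\pm d\in X$, $m\in\mathcal N$ and $\|h\|\le h_0$,*

$$v(x+d,m+h)+v(x-d,m-h)\ge2v(x,m)-C(\|d\|^2+\|h\|^2). \tag{3.2}$$

**Proof.** Take $P\in\mathcal P(m)$ and put $f_\pm(\xi):=f(x\pm d,T_\pm(\xi))$. By Lemma 3.1 and the Lipschitz continuity of $v$, the left side of (3.2) is at least

$$\mathbb E_P[f_++f_-]+\mathbb E_P[\eta(f_+-f_-)]-C\|h\|^2.$$

Let $E(\xi):=(\|d\|^2+\|h\|^2)(1+\|\xi\|)^2$. Assumption 2.1 and the bounds in Lemma 3.1 give $f_++f_-\ge2f(x,\xi)-CE(\xi)$ and $|\eta(f_+-f_-)|\le CE(\xi)$. Integrate and take the supremum over $P$. ■

### 3.2 Lipschitz continuity of the optimal solutions

Let $\mathbb S(u)\subset X$ be the solution set of (1.1), and let $\operatorname{Lip}$ denote the Lipschitz modulus on $X$.

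**Theorem 3.1 (Lipschitz stability)** *Let $\Xi$ be a quadric region and let Assumption 2.1 hold.*

*(i) Suppose that $u_0:X\to\mathcal M$ has a Lipschitz derivative and that, for some $\alpha>0$,*

$$v(x,u_0(x))\ge\min_{y\in X}v(y,u_0(y))+\alpha\, d(x,\mathbb S(u_0))^2\qquad\forall x\in X.$$

*Then there is $C$ such that every Lipschitz $u$ with $\|u-u_0\|_\infty$ small enough satisfies*

$$\mathbb D(\mathbb S(u),\mathbb S(u_0))\le C\big(\|u-u_0\|_\infty+\operatorname{Lip}(u-u_0)\big).$$

*(ii) If the problem is strongly convex, then $x(\cdot)$ is locally Lipschitz on $\mathcal M$.*

**Proof.** Part (i). Put $F(x,h):=v(x,u_0(x)+h)$. For $x,y\in X$ and small $g$,

$$F(x,g)+F(y,-g)\ge2F\big(\tfrac{x+y}2,0\big)-C_2(\|x-y\|^2+\|g\|^2). \tag{3.3}$$

When $\|x-y\|$ is small, this follows from (3.2) at $m=(u_0(x)+u_0(y))/2$, which differs from $u_0(\frac{x+y}2)$ by $O(\|x-y\|^2)$. For the remaining pairs it follows from the boundedness of $F$, after enlarging $C_2$.

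Let $y$ be a point of $\mathbb S(u_0)$ nearest to $x$. Put $\Delta:=F(x,0)-F(y,0)\ge\alpha\|x-y\|^2$. For $t\in(0,1)$, concavity gives

$$F(x,tg)\ge(1-t)F(x,0)+tF(x,g),\qquad F(y,tg)\le(1+t)F(y,0)-tF(y,-g).$$

Subtract, and use (3.3) together with $F(\frac{x+y}2,0)\ge F(y,0)$. This yields

$$F(x,tg)-F(y,tg)\ge(1-t)\Delta-C_2t(\|x-y\|^2+\|g\|^2).$$

Fix $t=\alpha/(2\alpha+2C_2)$. Then, for all small $h$,

$$F(x,h)-F(y,h)\ge\tfrac\alpha2\|x-y\|^2-C\|h\|^2. \tag{3.4}$$

Now let $x\in\mathbb S(u)$ and $h=u(x)-u_0(x)$. By optimality of $x$, the left side of (3.4) is at most $C\operatorname{Lip}(u-u_0)\|x-y\|$. The estimate follows.

Part (ii). Apply the same argument to constant maps, with $\alpha=\gamma/2$. The constants are uniform when $u_0$ ranges over a compact subset of $\mathcal M$. ■

**Remark 3.1** (i) In the strongly convex case the multipliers are Lipschitz as well. By (3.2) and Theorem 3.1(ii), $\vartheta(m+h)+\vartheta(m-h)\ge2\vartheta(m)-C\|h\|^2$ locally. The concave function $\vartheta$ therefore has a locally Lipschitz gradient. By strong duality [14, Proposition 3.4], a dual solution at $(x(m),m)$ is a convex quadratic $q\ge f(x(m),\cdot)$ on $\Xi$ with $q[m]=\vartheta(m)$. Then $q[\cdot]\ge\vartheta$, so $q[\cdot]$ is the tangent of $\vartheta$ at $m$.

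(ii) The term $\operatorname{Lip}(u-u_0)$ cannot be omitted; compare [18, Remark 5.1]. Take $\Xi=\mathbb R$, $X=[-1,1]$, $f=x^2+\xi$ and $u_0\equiv(0,1)$. Replacing the mean by $-\min\{\sqrt\epsilon|x|,\epsilon\}$ moves the solution from $0$ to $\pm\sqrt\epsilon/2$.

## 4 Lower bounds on all other support sets

**Theorem 4.1 (Sharpness of the exponent $1/2$)** *Let $\Xi\subset\mathbb R^k$ be closed and convex with nonempty interior, and suppose it is not a quadric region. Then there are a strongly convex problem, a point $m_0\in\mathcal M$, a constant $c>0$ and parameters $m_j\ne m_j'$, both tending to $m_0$, such that*

$$\|x(m_j)-x(m_j')\|\ge c\,\|m_j-m_j'\|^{1/2}. \tag{4.1}$$

*The loss can be chosen as $\frac12\|x\|^2$ plus a maximum of at most $k+1$ functions that are affine in $x$ and in $\xi$ separately. Alternatively, it can be chosen $C^\infty$.*

With Proposition 2.1 and Theorem 3.1(ii), this gives the classification. The proof occupies Sections 4.1 and 4.2. In each construction we minimize over $\mathbb R^n$. The minimizers stay bounded near $m_0$, and $X$ is any closed ball containing them.

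Call $y\in\partial\Xi$ *$\delta$-regular* if it lies on a closed ball of radius $\delta$ contained in $\Xi$. Call it *regular* if this holds for some $\delta>0$. A $\delta$-regular point has a unique outer unit normal $\nu(y)$, and

$$y+d-s\,\nu(y)\in\Xi\qquad\text{whenever } d\perp\nu(y)\text{ and }\|d\|^2/\delta\le s\le\delta. \tag{4.2}$$

A boundary point nearest to an interior point is regular. Hence regular points are dense in $\partial\Xi$.

### 4.1 Polyhedra and unbounded sets

Let $e$ be the first coordinate vector.

**Proposition 4.1** *Suppose that $\pm e$ are regular boundary points of $\Xi$ and that, for some $b\perp e$,*

$$\Xi\subset\{|\xi_1|\le1+b^T\xi\},\qquad\Xi\not\subset\{\xi_1^2\le1+2b^T\xi\}. \tag{4.3}$$

*Then (4.1) holds for*

$$f(x,\xi)=\tfrac12\|x-2e\|^2+|x^T\xi|.$$

*It also holds with $s(\xi)\,x^T\xi$ in place of $|x^T\xi|$, where $s:\mathbb R^k\to[-1,1]$ is smooth, compactly supported, and equal to $\pm1$ near $\pm e$.*

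**Proof.** Condition (4.3) forces $k\ge2$. The tangent planes at $\pm e$ are $\{1+b^T\xi\mp\xi_1=0\}$.

*Step 1: the base point.* We claim that $m_0=(0,M_0)\in\mathcal M$ for some $M_0=\operatorname{diag}(1,S)$ with $S\succ0$. Otherwise separation gives a nonzero quadratic $q\ge0$ on $\Xi$ with $q[(0,\operatorname{diag}(1,S))]\le0$ for all $S\succ0$.

Letting $S\to0$ shows that $q(\pm e)=0$. With $z:=\xi-\xi_1e$ we can therefore write

$$q(\xi)=\lambda(1-\xi_1^2)+(g+\xi_1g')^Tz+z^TAz,\qquad g,g'\perp e.$$

Letting $S$ grow shows that $z^TAz\le0$. The gradient of $q$ is normal to $\Xi$ at $\pm e$, which gives $g\pm g'=2\lambda b$. Hence

$$q(\xi)=\lambda(1+2b^T\xi-\xi_1^2)+z^TAz,\qquad\lambda=q(0)\ge0.$$

If $\lambda=0$, then $q$ vanishes on $\Xi$ and so identically. If $\lambda>0$, then (4.3) is contradicted. This proves the claim.

*Step 2: a projection problem.* Let $\mathcal W(M)$ be the closed convex hull of the vectors $\mathbb E_P[s(\xi)\xi]$ with $P\in\mathcal P(0,M)$. For the first loss, $s$ ranges over all measurable functions into $[-1,1]$. For the second, it is the given function. In both cases

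$$v(x,(0,M))=\tfrac12\|x-2e\|^2+\max_{w\in\mathcal W(M)}x^Tw .$$

Thus $x(0,M)=2e-w(M)$, where $w(M)$ is the projection of $2e$ onto $\mathcal W(M)$. By (4.3) and the Cauchy–Schwarz inequality, every $w\in\mathcal W(M)$ satisfies

$$e^Tw\le1,\qquad a^Tw\le(a^TMa)^{1/2}\quad\forall a\in\mathbb R^k. \tag{4.4}$$

Fix a unit vector $\tau\perp e$. Put $\beta:=b^T\tau$ and $w_t:=(1-Kt^2)e+t\tau$. The points $\xi^\pm:=\pm w_t/(1\mp\beta t)$ satisfy

$$1+b^T\xi^\pm\mp\xi^\pm_1=Kt^2/(1\mp\beta t).$$

By (4.2), we can fix $K$ so that they lie in $\Xi$ for all small $t\ge0$. Give them probabilities $(1\mp\beta t)/2$. This distribution has mean zero and second moment $w_tw_t^T/(1-\beta^2t^2)$. With $s(\xi^\pm)=\pm1$, it has $\mathbb E[s\xi]=w_t$. Hence, for $M\succ0$,

$$w_t^TM^{-1}w_t\le1-\beta^2t^2\ \Longrightarrow\ w_t\in\mathcal W(M). \tag{4.5}$$

*Step 3: two nearby parameters.* For small $\sigma>0$ and $t=\epsilon\sigma$ with $\epsilon\in(0,1]$, define

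$$M_\sigma^{-1}:=M_0^{-1}-\sigma(e\tau^T+\tau e^T),\qquad M_\sigma':=(1-\sigma t)M_\sigma .$$

The constants below do not depend on $\sigma$ or $\epsilon$. Since $e^TM_\sigma^{-1}e=1$, (4.5) gives $e\in\mathcal W(M_\sigma)$. Then (4.4) gives $w(M_\sigma)=e$.

Next, $w_t^TM_\sigma^{-1}w_t\le1-2\sigma t+Ct^2$. So (4.5) gives $w_t\in\mathcal W(M'_\sigma)$ when $\epsilon$ is small. Therefore $w':=w(M'_\sigma)$ satisfies $\|2e-w'\|^2\le1+Ct^2$, and hence $e^Tw'\ge1-Ct^2$.

On the other hand, (4.4) with $a=M_\sigma^{-1}e=e-\sigma\tau$ gives $(e-\sigma\tau)^Tw'\le1-\sigma t/2$. For a sufficiently small fixed $\epsilon$, it follows that

$$\tau^Tw'\ge t/2-Ct^2/\sigma\ge\epsilon\sigma/4 .$$

The two solutions are thus at least $\epsilon\sigma/4$ apart, while $\|M_\sigma-M_\sigma'\|\le C\epsilon\sigma^2$. ■

To apply the proposition, attach to each regular $y$ a nonzero affine function $n_y$ that is nonnegative on $\Xi$ and vanishes at $y$. It is unique up to a positive factor. If $n_y(z)=0$ for a regular $z$, then $n_z$ is proportional to $n_y$, and $n_z(y)=0$.

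Otherwise put $n_0:=n_y/n_y(z)$ and $n_1:=n_z/n_z(y)$. Choose affine coordinates with $y=-e$, $z=e$ and $\xi_1=n_0-n_1$. Then $n_0+n_1=1+b^T\xi$ with $b\perp e$, and the inclusion in (4.3) holds. Proposition 4.1 therefore applies unless

$$(n_0-n_1)^2\le2(n_0+n_1)-1\quad\text{on }\Xi. \tag{4.6}$$

**Example 4.1** Let $\Xi$ be a polyhedron with two distinct intersecting facets, and take $y,z$ in their relative interiors. At a common point of the facets, (4.6) reads $0\le-1$. So on every box, simplex and orthant with $k\ge2$, a regularized absolute deviation loss has exponent exactly $1/2$.

The next proof adapts the known fact that a symmetric Bregman distance comes from a quadratic [2].

**Lemma 4.1** *Let $\Xi$ be unbounded and contain no line. If (4.6) holds for all regular $y,z$ with $n_y(z)>0$, then $\Xi$ is a quadric region.*

**Proof.** Let $r\ne0$ be a recession direction, and let $n_y'\ge0$ be the slope of $n_y$ along $r$. By (4.6), $n_0-n_1$ has slope zero along $r$. Thus

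$$n_y'/n_y(z)=n_z'/n_z(y)\quad\text{whenever }n_y(z)>0. \tag{4.7}$$

A ray in direction $-r$ from an interior point leaves $\Xi$. Every supporting affine function at the exit point has positive slope along $r$. By compactness of the unit normals, so do those at nearby regular points. Hence some $n_y'$ is positive.

For any other regular $z$, either $n_z$ is proportional to this $n_y$ or (4.7) applies. So all the slopes are positive, and we normalize them to $1$. Then $n_y(z)=n_z(y)$ for all regular $y,z$.

If the regular points lie in a hyperplane, so does $\partial\Xi$, and $\Xi$ is a half-space. Otherwise choose an affine basis $y_0,\dots,y_k$ of regular points. Let $\Gamma$ be the symmetric bi-affine function with $\Gamma(y_i,\cdot)=n_{y_i}$. For regular $z$ we have $n_z(y_i)=n_{y_i}(z)=\Gamma(z,y_i)$, so $n_z=\Gamma(z,\cdot)$. By density, $\rho(\xi):=\Gamma(\xi,\xi)$ vanishes on $\partial\Xi$.

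The slope of $\Gamma(\xi,\cdot)$ along $r$ is affine in $\xi$ and equals $1$ on the basis. Therefore $\rho(\xi+tr)=\rho(\xi)+2t$. It follows that $\rho>0$ on $\operatorname{int}\Xi$, and that $\{\rho>0\}$ is the strict epigraph of a quadratic in the direction $r$. This set is connected and misses $\partial\Xi$, so it equals $\operatorname{int}\Xi$. Thus $\Xi=\{\rho\ge0\}$, and convexity of the epigraph makes $\rho$ concave. ■

### 4.2 Compact sets

Let $\Xi$ be compact and not an ellipsoid, so that $k\ge2$. We use John's theorem [8, 1] in the following form. After an affine change of coordinates, $\Xi$ contains the closed unit ball $\mathcal B$, and the contact set $\mathcal T:=\partial\mathcal B\cap\partial\Xi$ carries a finitely supported distribution with moments $(0,I/k)$.

In particular, $\mathcal T$ affinely spans $\mathbb R^k$. It is a proper closed subset of the sphere. Put $\rho_0(\xi):=1-\|\xi\|^2$.

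**Lemma 4.2** *(i) Let $z_1,\dots,z_k$ be affinely independent unit vectors, and let $\ell\ne0$ be an affine function vanishing at them. A quadratic $q$ satisfies $q(z_i)=0$ and $\nabla q(z_i)\in\mathbb Rz_i$ for all $i$ if and only if $q\in\operatorname{span}\{\rho_0,\ell^2\}$.*

*(ii) If the support of $P$ is a finite subset of $\mathcal T$ that affinely spans $\mathbb R^k$, then $m(P)\in\mathcal M$.*

**Proof.** Part (i). The conditions say that $\Gamma_q(z_i,\xi)=c_i(1-z_i^T\xi)$ for some reals $c_i$. Symmetry and $z_i^Tz_j<1$ for $i\ne j$ show that all $c_i$ are equal. Then $\Gamma_{q-c_1\rho_0}(y,\cdot)=0$ for all $y\in\{\ell=0\}$. So $q-c_1\rho_0$ and its gradient vanish on that hyperplane, and $q-c_1\rho_0$ is a multiple of $\ell^2$. The converse is immediate.

Part (ii). Let $q\ge0$ on $\Xi$ with $\mathbb E_P[q]=0$. Every atom minimizes $q$ over $\mathcal B$, so (i) applies to $k$ affinely independent atoms. An atom off their hyperplane shows that $q$ is a multiple of $\rho_0$. Since $\rho_0$ takes both signs on $\Xi$, we get $q=0$. Now use (2.1). ■

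The sphere is connected, so $\mathcal T$ has a relative boundary point $z_0$. Extend it to an affine basis $z_0,\dots,z_k\in\mathcal T$, and take $\ell$ as in Lemma 4.2. For $y$ near $z_0$ define

$$\varphi(y):=\frac{\|y\|^2-1}{\ell(y)^2},\qquad q_y:=\rho_0+\varphi(y)\ell^2 .$$

The surface $\{q_y=0\}$ is tangent to $\partial\Xi$ at $z_1,\dots,z_k$ and passes through $y$. We need boundary points $y$ at which it is almost, but not exactly, tangent.

**Lemma 4.3** *For some $\delta>0$ there is a sequence of $\delta$-regular points $y\to z_0$ such that $\nu(y)\to z_0$ and $\nabla q_y(y)\notin\mathbb R\nu(y)$.*

**Proof.** We have $\nabla q_y(y)=-\ell(y)^2\nabla\varphi(y)$. Near $z_0$, the field $N:=\nabla\varphi/\|\nabla\varphi\|$ is Lipschitz with some modulus $L_1$, and $N(z_0)=z_0$. Fix $\delta\le1/4$ with $6\delta L_1\le1$.

The unique boundary point nearest to $w_0:=(1-2\delta)z_0$ is $z_0$. For $w$ near $w_0$, choose a nearest boundary point $y(w)$ and let $s(w):=d(w,\partial\Xi)$. Then

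$$y(w)=w+s(w)\nu(y(w)).$$

As $w\to w_0$ we have $y(w)\to z_0$, $s(w)\to2\delta$ and $\nu(y(w))\to z_0$. In particular, $y(w)$ is $\delta$-regular for $w$ near $w_0$.

Suppose the lemma fails. Then $\nu(y(w))=N(y(w))$ and $s(w)\le3\delta$ for all $w$ in some open ball around $w_0$. For two such points, the displayed identity gives

$$\|y-y'\|\le2\|w-w'\|+3\delta L_1\|y-y'\|,$$

so $\|y-y'\|\le4\|w-w'\|$. Also $\nabla\varphi(y)^T(y'-y)\le0$, so $\varphi(y')-\varphi(y)\le C\|y-y'\|^2$. By symmetry,

$$|\varphi(y(w))-\varphi(y(w'))|\le C\|w-w'\|^2.$$

Thus $\varphi(y(w))$ is constant on the ball and equals $\varphi(z_0)=0$. It follows that $y(w)\in\mathcal T$ and $\nu(y(w))=y(w)$, so $y(w)=w/\|w\|$. Then $z_0$ is relatively interior to $\mathcal T$, a contradiction. ■

Our losses on compact sets have the form

$$f(x,\xi)=\tfrac12\|x\|^2+\max_{i\in\mathcal I}\{g(\xi,i)+x^Ta(\xi,i)\}, \tag{4.8}$$

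where $\mathcal I$ is a finite or countable compact metric space and $g,a$ are continuous. Let $\mathcal Q(m)$ be the convex, weakly compact set of laws of $(\xi,i)$ whose first marginal lies in $\mathcal P(m)$. Then

$$v(x,m)=\tfrac12\|x\|^2+\max_{\Pi\in\mathcal Q(m)}\mathbb E_\Pi[g+x^Ta].$$

**Lemma 4.4** *If $\Pi^*$ maximizes $\mathbb E_\Pi[g]-\frac12\|\mathbb E_\Pi[a]\|^2$ over $\mathcal Q(m)$, then $x(m)=-\mathbb E_{\Pi^*}[a]$.*

**Proof.** Put $x^*:=-\mathbb E_{\Pi^*}[a]$. First order optimality says that $\Pi^*$ maximizes $\mathbb E_\Pi[g+(x^*)^Ta]$. Also, $x^*$ minimizes $\frac12\|x\|^2+\mathbb E_{\Pi^*}[g+x^Ta]$. So $(x^*,\Pi^*)$ is a saddle point. ■

**Proposition 4.2** *The conclusion of Theorem 4.1 holds when $\Xi$ is compact and not an ellipsoid.*

**Proof.** Fix $\kappa$ so large that $(\kappa-1)z_0,\kappa z_1,\dots,\kappa z_k$ are affinely independent, and let $b$ be their barycenter. Take (4.8) with $\mathcal I=\{0,\dots,k\}$ and

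$$g(\xi,i):=3z_i^T\xi,\qquad a(\xi,i):=b-\kappa\xi+1_{\{i=0\}}\xi .$$

Let $y$ be a sufficiently late term of the sequence in Lemma 4.3, and write $\nu=\nu(y)$. The loss does not depend on $y$, and neither do the constants below. Put $y_0=y$ and $\nu_0=\nu$. For $i\ge1$ put $y_i=\nu_i=z_i$.

*Step 1: a parameter with an explicit solution.* Let

$$\beta_0:=\frac{2-\|y\|^2}{\nu^Ty},\qquad\beta_i:=1\ \ (i\ge1),\qquad\bar x:=2y+\beta_0\nu-3z_0 .$$

Along the sequence, $\beta_0\to1$ and $\bar x\to0$. Define

$$r_i(\xi):=\|\xi-y_i\|^2+\beta_i\nu_i^T(y_i-\xi).$$

Both summands are nonnegative on $\Xi$. Direct expansion gives

$$g(\xi,i)+\bar x^Ta(\xi,i)=\|\xi\|^2+2-r_i(\xi)+\bar x^T(b-\kappa\xi).$$

For fixed $m=(\mu,M)$, the maximization in Lemma 4.4 is therefore equivalent to minimizing the following sum of nonnegative terms:

$$R_m(\Pi):=\tfrac12\|\mathbb E_\Pi[a]+\bar x\|^2+\mathbb E_\Pi[r_i(\xi)]+\operatorname{tr}\big(M-\mathbb E_\Pi[\xi\xi^T]\big). \tag{4.9}$$

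Let $p_0,\dots,p_k$ be the barycentric coordinates of $b+\bar x$ with respect to $(\kappa-1)y,\kappa z_1,\dots,\kappa z_k$. They tend to $1/(k+1)$. Let $\bar\Pi$ put mass $p_i$ at $(y_i,i)$, and let $\bar m$ be its moments. Then $R_{\bar m}(\bar\Pi)=0$, so $x(\bar m)=\bar x$.

Along the sequence, $\bar m$ tends to the moments $m_0$ of the uniform distribution on $z_0,\dots,z_k$. By Lemma 4.2(ii), $m_0\in\mathcal M$.

*Step 2: a motion that barely changes the moments.* Since $\nu^Ty\to1$, we can write

$$\nabla q_y(y)=\lambda\nu+\sigma\tau,\qquad\tau\perp y,\quad\|\tau\|=1 .$$

Here $\sigma>0$ by Lemma 4.3. Since $\nabla q_y(y)\to-2z_0$, we have $\lambda\to-2$ and $\sigma\to0$. Put

$$d_0:=\tau-\frac{\nu^T\tau}{\nu^Ty}\,y,\qquad\eta_0:=-\frac{2\nabla\ell^Td_0}{\ell(y)},\qquad\Phi_0(q):=\nabla q(y)^Td_0+\eta_0q(y).$$

Then $d_0\perp\nu$, $\Phi_0(\ell^2)=0$ and $\Phi_0(\rho_0)=\Phi_0(q_y)=\sigma$.

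The quadratics $1,\rho_0,\ell^2$ are linearly independent because $k\ge2$. Fix a linear functional $\Phi$ on quadratics with $\Phi(\rho_0)=1$ and $\Phi(1)=\Phi(\ell^2)=0$. By Lemma 4.2(i), the functionals

$$q\mapsto\sum_{i=1}^k\big(\nabla q(z_i)^Td_i+\eta_iq(z_i)\big),\qquad d_i\perp z_i,\quad\eta_i\in\mathbb R,$$

form the annihilator of $\operatorname{span}\{\rho_0,\ell^2\}$. This fixed space contains the uniformly bounded functional $\sigma\Phi-\Phi_0$. Hence there are uniformly bounded $d_i\perp\nu_i$ and $\eta_i$ with

$$\sum_{i=0}^k\big(\nabla q(y_i)^Td_i+\eta_iq(y_i)\big)=\sigma\Phi(q)\quad\text{for every quadratic }q. \tag{4.10}$$

Taking $q=1$ shows that $\sum_i\eta_i=0$.

Let $t=\epsilon\sigma$ with $\epsilon\in(0,1]$; the constants below do not depend on $\epsilon$. Let $\tilde\Pi$ put mass $p_i+t\eta_i$ at

$$(y_i+td_i/p_i-Kt^2\nu_i,\ i).$$

By (4.2), these points lie in $\Xi$ for a suitable fixed $K$. Let $\tilde m$ be the moments of $\tilde\Pi$. Use (4.10), $q_y[\bar m]=0$ and $\Phi(q_y)=1$ to obtain

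$$\|\tilde m-\bar m\|\le C\sigma t,\qquad q_y[\tilde m]=\sigma t+O(t^2). \tag{4.11}$$

Since $d_i\perp\nu_i$, we also have $R_{\tilde m}(\tilde\Pi)=O(t^2)$.

*Step 3: the solution must move.* Let $\Pi^*$ minimize $R_{\tilde m}$. Each term of (4.9) is then $O(t^2)$. In particular, the positive semidefinite slack in the second moment constraint is $O(t^2)$. By (4.11),

$$\mathbb E_{\Pi^*}[q_y]=\sigma t+O(t^2).$$

Now expand $q_y$ about $y_i$. We have $q_y(y_i)=0$ for all $i$, $\nabla q_y(z_i)=-2z_i$ for $i\ge1$, and $\tau\perp y$. Hence, for every $i$ and every $\xi\in\Xi$,

$$q_y(\xi)=1_{\{i=0\}}\,\sigma\tau^T\xi+O(r_i(\xi)).$$

Therefore $\tau^T\mathbb E_{\Pi^*}[1_{\{i=0\}}\xi]=t+O(t^2/\sigma)$. Lemma 4.4 gives

$$x(\bar m)-x(\tilde m)=\mathbb E_{\Pi^*}[1_{\{i=0\}}\xi]-p_0y-\kappa(\tilde\mu-\bar\mu).$$

Consequently

$$\tau^T\big(x(\bar m)-x(\tilde m)\big)=t\,\big(1+O(\epsilon)+O(\sigma)\big).$$

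Fix $\epsilon$ small. Along the sequence, the two solutions are eventually at least $t/2$ apart, while $\|\tilde m-\bar m\|\le Ct^2/\epsilon$. This is (4.1).

*Step 4: a smooth loss.* Let $\chi_0,\dots,\chi_k$ be a smooth partition of unity with $\chi_i=1$ near $z_i$. Replace the maximum in (4.8) by the average with weights $\chi_i(\xi)$. Replace $\mathcal Q(m)$ by the set of laws $\chi_i(\xi)P(d\xi)$ with $P\in\mathcal P(m)$. This set is again convex and weakly compact, and $\bar\Pi$ and $\tilde\Pi$ are eventually of this form. Lemma 4.4 and Steps 1–3 apply unchanged. ■

**Proof of Theorem 4.1.** If $\Xi$ is compact, use Proposition 4.2. If it is unbounded and contains no line, use Lemma 4.1 and Proposition 4.1.

In general, suitable coordinates give $\Xi=\Xi'\times\mathbb R^l$, where $\Xi'$ contains no line and is not a quadric region. Take the loss constructed for $\Xi'$, and send each of its parameters $m=(\mu,M)$ to $\hat m=((\mu,0),\operatorname{diag}(M,I))$. The first marginals of $\mathcal P(\hat m)$ are exactly the members of $\mathcal P(m)$, so the solutions agree.

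Finally, represent $m$ by a distribution with a nonzero absolutely continuous part. Its product with a standard Gaussian has moments $\hat m$. Hence $\hat m\in\mathcal M$. ■

### 4.3 Perturbation of a fixed nominal parameter

In (4.1) both parameters move, whereas [18, Theorem 5.2] keeps one of them fixed. For compact supports, which are the setting of that theorem, fixing one parameter gains nothing beyond (2.2).

**Theorem 4.2 (Sharpness of (2.2))** *Let $\Xi$ be a compact convex set with nonempty interior that is not an ellipsoid. There is $m_0\in\mathcal M$ with the following property. For every positive function $\omega$ with $\omega(t)=o(\sqrt t)$ as $t\downarrow0$, there is a strongly convex problem with $n=1$ and a jointly convex loss such that*

$$\limsup_{m\to m_0}\frac{|x(m)-x(m_0)|}{\omega(\|m-m_0\|)}=\infty .$$

**Proof.** We work in the coordinates of Section 4.2.

*Step 1: the parameters.* Let $\sum_ip_i\delta_{z_i}$, with all $p_i>0$, now denote John's distribution. Its moments $m_0=(0,I/k)$ lie in $\mathcal M$ by Lemma 4.2(ii), and rotations do not change them.

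The rotations taking every $z_i$ into $\mathcal T$ form a nonempty proper closed subset of the connected group $SO(k)$. Rotate the $z_i$ by a boundary point of this subset. There are then rotations $O_j\to I$, each of which takes some $z_i$ out of $\mathcal T$.

Choose $\lambda_{ji}\ge1$ with $y_{ji}:=\lambda_{ji}O_jz_i\in\partial\Xi$. Then $y_{ji}\to z_i$. Let $m_j=(\mu_j,M_j)$ be the moments of $\sum_ip_i\delta_{y_{ji}}$, and put

$$\phi_j:=\operatorname{tr}M_j-1=\sum_ip_i(\lambda_{ji}^2-1).$$

We have $0<\phi_j\to0$, $\|y_{ji}\|^2-1\le C\phi_j$ and $0<\|m_j-m_0\|\le C\phi_j$. After passing to a subsequence and renumbering, we may assume that

$$\phi_{j+1}\le\phi_j/j,\qquad\omega(\|m_j-m_0\|)\le a_j/j,\qquad\text{where }a_j:=\sqrt{\phi_j/j!}\,.$$

*Step 2: an inequality.* For $y\in\partial\Xi$ and $\xi\in\Xi$,

$$\|\xi\|^2-1\le2(\|y\|^2-1)+2\|\xi-y\|^2. \tag{4.12}$$

To see this, let $\nu$ be an outer unit normal at $y$. Since $\nu\in\mathcal B\subset\Xi$, we have $\nu^Ty\ge1$. Hence $\|y-\nu\|^2\le\|y\|^2-1$, and

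$$2y^T(\xi-y)\le2(y-\nu)^T(\xi-y)\le\|y\|^2-1+\|\xi-y\|^2 .$$

Expanding $\|\xi\|^2$ about $y$ gives (4.12).

*Step 3: the loss.* Put $y_{\infty i}=z_i$ and $a_\infty=\phi_\infty=0$. Define

$$f(x,\xi):=\tfrac12x^2+\max_{J\in\mathbb N\cup\{\infty\},\ i}\big\{2y_{Ji}^T\xi-\|y_{Ji}\|^2-a_J^2-a_Jx\big\}.$$

This loss is jointly convex and satisfies Assumption 2.1. By Lemma 4.4, $x(m)=\mathbb E_{\Pi^*}[a_J]$, where $\Pi^*$ minimizes

$$R_m(\Pi):=\tfrac12(\mathbb E_\Pi[a_J])^2+\mathbb E_\Pi\big[a_J^2+\|\xi-y_{Ji}\|^2\big]+\operatorname{tr}\big(M-\mathbb E_\Pi[\xi\xi^T]\big).$$

At $m_0$ the minimum is zero, so $x(m_0)=0$.

At $m_j$, placing mass $p_i$ at $y_{ji}$ with label $(j,i)$ shows that the minimum $R^*$ is at most $\frac32\phi_j/j!$. By (4.12),

$$\phi_j=\operatorname{tr}M_j-1\le C\,\mathbb E_{\Pi^*}[\phi_J]+2R^* .$$

The labels $J\ne j$ contribute little to this expectation:

$$\mathbb E_{\Pi^*}[\phi_J1_{\{J<j\}}]\le(j-1)!\,R^*\le\frac{3\phi_j}{2j},\qquad\mathbb E_{\Pi^*}[\phi_J1_{\{J>j\}}]\le\frac{\phi_j}j .$$

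Hence $\Pi^*(J=j)\ge c$ for all large $j$. It follows that $x(m_j)\ge ca_j\ge cj\,\omega(\|m_j-m_0\|)$. ■

These problems satisfy hypotheses (a)–(c) of [18, Theorem 5.2], and their objectives are strongly convex in $x$. Taking $\omega(t)=\sqrt t/\log(2+1/t)$ gives a single problem for which the conclusion of that theorem fails with every exponent above $1/2$.

## 5 Application to moments estimated from samples

Suppose we observe $N$ independent samples from an unknown $P\in\mathscr P$ and wish to estimate $x(m(P))$. The two-point bound (4.1) shows that the loss of accuracy cannot be avoided by choosing a different estimator.

**Theorem 5.1 (Estimation of the robust decision)**

*(i) Consider a strongly convex problem, and let $P$ range over distributions with uniformly bounded fourth moments and $m(P)$ in a compact subset of $\mathcal M$. The solution computed from the empirical moments has error $O(N^{-1/4})$ in probability, uniformly in $P$. On a quadric region the error is $O(N^{-1/2})$.*

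*(ii) If $\Xi$ is not a quadric region, take a problem and a point $m_0$ from Theorem 4.1. There are $c>0$ and a finite set $Y\subset\Xi$ with the following property. For every neighborhood $\mathcal N\subset\mathcal M$ of $m_0$ there are infinitely many $N$ such that every estimator $\hat x_N$ satisfies*

$$\sup_{P:\ P(Y)=1,\ m(P)\in\mathcal N}P^N\big(\|\hat x_N-x(m(P))\|\ge cN^{-1/4}\big)\ge\tfrac14 .$$

**Proof.** Part (i). By Chebyshev's inequality, the empirical moments have error $O(N^{-1/2})$ in probability, uniformly in $P$. Apply Proposition 2.1 and Theorem 3.1(ii).

Part (ii). We use Le Cam's two-point method [17, Chapter 2]. The set $\mathcal M$ is also the interior of the convex hull of $\{m(\delta_\xi):\xi\in\Xi\}$. So $m_0$ is interior to the convex hull of $\{m(\delta_\xi):\xi\in Y\}$ for some finite $Y$. For $m$ near $m_0$, we can therefore choose $P_m$ on $Y$ with moments $m$, whose weights are affine in $m$ and bounded away from zero.

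The Kullback–Leibler divergence between $P_m$ and $P_{m'}$ is then at most $C\|m-m'\|^2$. Take the pairs in (4.1) and $N=\lfloor c'\|m_j-m_j'\|^{-2}\rfloor$ with $c'>0$ small. By Pinsker's inequality, the two product measures differ by at most $1/2$ on every event. Under one of them, $\hat x_N$ is therefore at distance at least $\frac12\|x(m_j)-x(m_j')\|$ from its target with probability at least $1/4$. By (4.1), this distance is at least $cN^{-1/4}$. ■
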